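# Adaptive-Horizon Economic MPC Is Inherently Robust, Uniformly in the Horizon, Without Dissipativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that nominal economic model predictive control (MPC) can keep the gain of optimal dynamic operation under small disturbances, with a robustness margin and a disturbance gain that do not depend on the horizon. The controller adapts its horizon by comparing realized with predicted cost. We assume only continuity, compact inputs, and a compact operating set whose states can be steered into its interior. The benchmark is the optimal average cost within that set, from its least favorable initial state. We give a system for which no family of static state feedbacks has such a guarantee. For Lipschitz problems with bounded transient cost, disturbances of size $s$ cost $O(1/\ln(1/s))$, and no controller improves this order or its leading constant in the worst case. On a compact state space, under further smoothness and reachability-type conditions, stabilizability of the optimal regime gives a linear gain.

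## 1 Introduction

A controller designed on a nominal model is useful only if small disturbances cost little. For tracking MPC, this inherent robustness is well understood (Yu et al., 2014; Allan et al., 2017), as are the ways in which it fails (Grimm et al., 2004). For quadratic tracking costs, Moldenhauer et al. (2026) recently obtained bounds that do not deteriorate as the horizon grows. Their argument relies on stability.

Without dissipativity, economic MPC need not stabilize anything. McAllister (2024) nevertheless showed that suitable terminal conditions give robust recursive feasibility for $\|\mathbf w\|\le\delta_N$, together with
$$\mathcal J\le \ell_s+\gamma_N(\|\mathbf w\|). \tag{1}$$
Here $\mathcal J$ is the closed-loop average cost, $\ell_s$ is the cost of a reference steady state, $\mathbf w$ is the disturbance sequence, and $N$ is the horizon.

This bound leaves two questions open. First, the reason to give up dissipativity is to outperform the steady state, and (1) allows that entire gain to be lost. Second, approaching the optimum generally takes long horizons, and $\delta_N$ and $\gamma_N$ may degenerate as $N$ grows. One would like instead
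$$\mathcal J\le \ell^*+\varepsilon(N)+\gamma(\|\mathbf w\|)\qquad\text{whenever }\|\mathbf w\|\le\delta, \tag{2}$$
where $\ell^*$ is the optimal average cost, $\varepsilon(N)\to0$, and neither $\delta>0$ nor $\gamma\in\mathcal K$ depends on $N$.

Existing results address parts of (2). Near-optimal nominal performance holds under controllability and strict dissipativity with respect to a periodic orbit (Müller and Grüne, 2016; Schwenkel et al., 2024). Optimal nominal performance holds if the terminal conditions are built on the optimal regime (Dong and Angeli, 2018; Wildhagen et al., 2019; Mair et al., 2026). Msaad and McAllister (2026) replace the steady state by a given policy and leave inherent robustness for future work. Robust economic MPC uses a disturbance model to tighten constraints (Bayer et al., 2016; Schwenkel et al., 2020). We know of no guarantee of the form (2) without dissipativity or knowledge of the optimal regime.

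**Contribution:** We prove (2) for a nominal economic MPC scheme with an adaptive horizon (Theorem 1). The assumptions are weaker than those behind (1), and they include no dissipativity, turnpike, periodicity, or local controllability property. As in (1), the optimization problems are solved globally. Three further results delimit the theorem.

- *Memory is necessary in general.* For a two-state system satisfying the assumptions behind (1), no family of static feedbacks satisfies (2) (Theorem 4).
- *The worst-case gain is logarithmic.* For Lipschitz problems with bounded transient cost, $\gamma(s)=O(1/\ln(1/s))$ (Corollary 1). Over this class, the order and the leading constant are sharp for all controllers (Theorem 3).
- *Stabilizability gives a linear gain.* For Lipschitz problems on a compact state space that satisfy Assumption 4, an exponent $\chi$ of the optimal regime controls the gain. If $\chi<0$, the gain is linear. If the terminal set is also reachable from every state and the terminal cost is Lipschitz, then (1) itself holds uniformly in $N$ (Theorem 2). This can fail for $\chi>0$ (Theorem 3).

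**Notation:** Let $|\cdot|$ be the Euclidean norm and $[a]_+:=\max\{a,0\}$. Class $\mathcal K$ consists of the continuous, strictly increasing functions on $\mathbb R_{\ge0}$ that vanish at zero, and $\mathcal K_\infty$ of the unbounded ones. Along a trajectory,
$$\mathcal J:=\limsup_{T\to\infty}\frac1T\sum_{k<T}\ell(x(k),u(k)),\qquad \bar w:=\limsup_{T\to\infty}\frac1T\sum_{k<T}|w(k)|.$$
Thus $\bar w\le\|\mathbf w\|:=\sup_k|w(k)|$. The constant $c$ may change between occurrences, but never depends on a horizon, state, or disturbance.

## 2 Problem formulation and preliminaries

The plant is $x^+=f(x,u,w)$, with $f:\mathbb X\times\mathbb U\times\mathbb W\to\mathbb X$ on subsets of Euclidean spaces and $0\in\mathbb W$. A *nominal trajectory* follows $f_0(x,u):=f(x,u,0)$, and $\hat\phi(k;x,\mathbf u)$ is its state at time $k$. Desired state constraints enter as penalties in the stage cost $\ell:\mathbb X\times\mathbb U\to\mathbb R$.

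**Assumption 1 (Continuity).** The functions $f$ and $\ell$ are continuous, $\mathbb X$ and $\mathbb W$ are closed, and $\mathbb U$ is compact.

**Assumption 2 (Operating set).** There is a continuous $h:\mathbb X\to\mathbb R$ such that $\mathcal X:=\{x\in\mathbb X\mid h(x)\le2\}$ is nonempty and bounded, and each $x\in\mathcal X$ admits $u\in\mathbb U$ with $h(f_0(x,u))<0$.

If $\mathbb X$ is compact, then $h\equiv-1$ satisfies Assumption 2. In general, $h$ can be built from the terminal conditions of McAllister (2024), which we recall.

**Assumption 3 (Terminal conditions).** The pair $(x_s,u_s)$ is a steady state of $f_0$ with cost $\ell_s$. There are continuous functions $V_s:\mathbb X\to\mathbb R_{\ge0}$ and $V_f:\mathbb X\to\mathbb R$, a set $\mathbb X_f=\{V_s\le\tau\}\ni x_s$ with $\tau>0$, a law $\kappa_f:\mathbb X_f\to\mathbb U$, and $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$ such that, for $x\in\mathbb X_f$ and $x^+=f_0(x,\kappa_f(x))$,
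$$\alpha_1(|x-x_s|)\le V_s(x)\le\alpha_2(|x-x_s|),\qquad V_s(x^+)\le V_s(x)-\alpha_3(|x-x_s|),$$
$$V_f(x^+)\le V_f(x)-\ell(x,\kappa_f(x))+\ell_s .$$

*Standard economic MPC* minimizes $\sum_{k<N}\ell(x(k),u(k))+V_f(x(N))$ over nominal trajectories with $x(N)\in\mathbb X_f$ and applies the first input. Let $V_N^0$ be its optimal cost and $\mathcal X_N$ its feasible set, with $\mathcal X_0=\mathbb X_f$. The bound (1) holds under Assumptions 1 and 3 if $\mathcal X_N$ is bounded. As in its proof, separating the cases $V_s(x)\le\tau/2$ and $V_s(x)>\tau/2$ gives
$$V_s(f_0(x,\kappa_f(x)))\le\tau_1:=\max\{\tau/2,\ \tau-\alpha_3(\alpha_2^{-1}(\tau/2))\}<\tau\qquad\forall x\in\mathbb X_f. \tag{3}$$

**Lemma 1 (Terminal conditions give an operating set).** Let Assumptions 1 and 3 hold, let $\mathcal X_M$ be bounded for some $M\ge1$, and let $\tau'\in(\tau_1,\tau)$. Then
$$h(x):=\frac{2}{\tau-\tau'}\Big(\min_{\mathbf u\in\mathbb U^M}V_s(\hat\phi(M;x,\mathbf u))-\tau'\Big)$$
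satisfies Assumption 2 with $\mathcal X=\mathcal X_M$, and $h<0$ on $\mathcal X_{M-1}$.

*Proof.* The function $h$ is continuous because $\mathbb U^M$ is compact, and $\{h\le2\}=\mathcal X_M$. From $\mathcal X_{M-1}$ we can reach $\mathbb X_f$ in $M-1$ steps and then apply $\kappa_f$, so $h<0$ there by (3). Every state in $\mathcal X_M$ has a nominal successor in $\mathcal X_{M-1}$. ∎

**Definition 1 (Optimal average cost).** For $x\in\mathcal X$, let $J(x)$ be the infimum of $\liminf_{T}\frac1T\sum_{k<T}\ell(x(k),u(k))$ over nominal trajectories from $x$ with $h(x(k))<0$ for all $k\ge1$. Define $\ell^*:=\sup_{x\in\mathcal X}J(x)$.

No controller whose nominal closed loop stays in $\{h<0\}$ can guarantee a smaller constant on all of $\mathcal X$. For $h\equiv-1$, this covers every controller. In the setting of Lemma 1, it covers standard economic MPC with horizon $M$. In that case $\ell^*$ is at most the actual worst-case nominal cost of that controller, which is at most $\ell_s$ by (1).

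## 3 Main technical results

Fix $R>0$ with $R\ge\ell_{\max}-\ell_{\min}$, where the extrema are over $\mathcal X\times\mathbb U$. For $x\in\mathcal X$ and a horizon $j$, we solve
$$V_j(x):=\min_{\mathbf u\in\mathbb U^j}\ \sum_{k=0}^{j-1}\Big(\ell(x(k),u(k))+(j-k)R\,[h(x(k+1))]_+\Big) \tag{4}$$
over nominal trajectories from $x$ that stay in $\mathcal X$. Let $\kappa_j(x)$ be the first input of any minimizer. With $V_0=0$,
$$V_j(x)=\min_{u:\,f_0(x,u)\in\mathcal X}\ \ell(x,u)+jR\,[h(f_0(x,u))]_++V_{j-1}(f_0(x,u)). \tag{5}$$
For $h\equiv-1$, (4) is the plain economic problem without terminal conditions. For the function $h$ of Lemma 1, the inner minimization can be absorbed by attaching an $M$-step backup input sequence to each predicted state.

### 3.1 Nominal performance guarantees

Define the *transient cost* $E(j):=[\max_{x\in\mathcal X}V_j(x)-j\ell^*]_+$.

**Lemma 2 (Nominal problem).** Let Assumptions 1 and 2 hold.

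1. The minimum in (5) is attained, $V_j$ is continuous on $\mathcal X$, and $j\ell_{\min}\le V_j\le j\ell_{\max}$.
2. We have $h(f_0(x,\kappa_j(x)))\le1$ for all $x\in\mathcal X$ and $j\ge1$.
3. We have $E(j)/j\to0$.

*Proof.* We prove the first two claims by induction on $j$. The feasible set in (5) is nonempty and compact, so the minimum is attained. Assumption 2 provides a plan with no penalty, which gives $V_j\le j\ell_{\max}$. On the other hand,
$$V_j(x)\ge j\ell_{\min}+jR\,[h(f_0(x,\kappa_j(x)))]_+ .$$
This proves the bounds and the second claim.

By uniform continuity of $h\circ f_0$ on $\mathcal X\times\mathbb U$, there is $r_h>0$, independent of $j$, such that $\kappa_j(x)$ is feasible in (5) at every $x'\in\mathcal X$ with $|x-x'|\le r_h$. The objective in (5) is uniformly continuous on the compact set of feasible pairs $(x,u)$. Using $\kappa_j(x)$ at $x'$ and $\kappa_j(x')$ at $x$ therefore shows that $V_j$ is continuous.

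For the third claim, fix $\eta>0$. By Definition 1, each $x\in\mathcal X$ admits an input sequence of some length $n_x\ge1$ that costs less than $n_x(\ell^*+\eta)$ and keeps $h<0$ at times $1,\dots,n_x$. These inequalities are strict, so the same sequence works on a neighborhood of $x$. Take a finite subcover of $\mathcal X$, and let $\bar n$ be the largest length in it. Concatenating these sequences and truncating at time $j$ gives $V_j\le j(\ell^*+\eta)+R\bar n$ on $\mathcal X$. ∎

### 3.2 Inherent robustness

The controller works in cycles. Within a cycle, it solves (4) at every step on a shrinking horizon. Between cycles, it integrates the difference between predicted and realized cost.

**Algorithm 1 (Adaptive-horizon economic MPC).** Choose a tolerance $b>0$ and a maximal horizon $N\in\{1,2,\dots,\infty\}$. Set $t_0=0$ and $\nu_0=1$. For $i=0,1,\dots$:

1. Set $n_i:=\lfloor\sqrt{\nu_i}\rfloor$ and $t_{i+1}:=t_i+n_i$.
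2. For $t_i\le k<t_{i+1}$, apply $u(k)=\kappa_{t_{i+1}-k}(x(k))$.
3. Compute the *overrun* $o_i$ and update $\nu_i$:
$$o_i:=\sum_{k=t_i}^{t_{i+1}-1}\ell(x(k),u(k))-V_{n_i}(x(t_i)),\qquad \nu_{i+1}:=\min\Big\{N^2,\ \nu_i+\frac{b-o_i}{R}\Big\}. \tag{6}$$

The algorithm uses no disturbance model, and it needs neither $\ell^*$ nor the optimal regime.

**Remark 1 (Related schemes).** Cyclic and shrinking horizons appear in Kögel and Findeisen (2013), Grüne and Palma (2015), and Wildhagen et al. (2019). Pannek (2011) and Krener (2016) adapt the horizon to certify suboptimality or stability of tracking MPC. Jiang et al. (2015) show that inaccurate Markov decision models favor short planning horizons. The update (6) resembles a virtual queue (Neely, 2010).

**Theorem 1 (Horizon-independent inherent robustness).** Let Assumptions 1 and 2 hold and fix $b>0$. There exist $\delta>0$, $\gamma\in\mathcal K$, and a sequence $\varepsilon(N)\to0=:\varepsilon(\infty)$ with the following property. For every $N\in\{1,2,\dots,\infty\}$, every $x(0)\in\mathcal X$, and every $\mathbf w$ with $\|\mathbf w\|\le\delta$, Algorithm 1 is well defined, $x(k)\in\mathcal X$ for all $k$, and
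$$\mathcal J\le\ell^*+\varepsilon(N)+\gamma(\bar w). \tag{7}$$

By Lemma 1, the theorem applies under the assumptions behind (1), on the same set of initial states. It improves on (1) in three ways:

1. The benchmark is $\ell^*$, and for $N=\infty$ it is met exactly in the absence of disturbances.
2. The margin and the gain do not depend on $N$.
3. The loss depends on the mean disturbance size. For i.i.d. disturbances bounded by $\delta$, we have $\bar w=\mathbb E|w|$ almost surely.

*Proof.* **Feasibility.** Since $\mathcal X\times\mathbb U$ is compact, there is $\delta>0$ such that $|h(f(x,u,w))-h(f_0(x,u))|\le1$ on it whenever $|w|\le\delta$. By Lemma 2, $f(x,\kappa_j(x),w)\in\mathcal X$ for all such $w$, all $x\in\mathcal X$, and all $j$.

Lemma 2 also gives $|o_i|\le Rn_i$. If $n_i=1$, then $o_i\le0$ by (5), so $\nu_{i+1}\ge1$. If $n_i\ge2$, then $\nu_{i+1}\ge n_i^2-n_i\ge(n_i-1)^2$. Hence the algorithm is well defined. Since also $\nu_{i+1}\le\nu_i+b/R+n_i$, we have
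$$n_{i+1}\ge\max\{1,n_i-1\},\qquad n_i^2\le\nu_i\le1+(1+b/R)\,t_i. \tag{8}$$

**Overrun of a short cycle.** For $m\ge1$ and $s\ge0$, take the supremum of
$$|V_j(f(x,u,w))-V_j(f_0(x,u))|$$
over $j<m$, $(x,u)\in\mathcal X\times\mathbb U$, and $|w|\le\min\{s,\delta\}$ such that both successors lie in $\mathcal X$. As a function of $s$, this supremum is bounded, nondecreasing, and tends to zero as $s\to0$. Let $\omega_m$ be its least concave majorant. Then $\omega_m$ is continuous, $\omega_m(0)=0$, and $\omega_m(s)$ is nondecreasing in both $s$ and $m$.

If the horizon at time $k$ is $j\le m$, then (5) gives
$$\ell(x(k),u(k))\le V_j(x(k))-V_{j-1}(x(k+1))+\omega_m(|w(k)|).$$
Summing over a cycle yields
$$o_i\le\Omega_i:=\sum_{k=t_i}^{t_{i+1}-1}\omega_m(|w(k)|)\qquad\text{if }n_i\le m. \tag{9}$$

**Short cycles are rare.** Fix a finite $m\le N$. Let $D_i:=R(m^2-\nu_i)+b$ if $n_i<m$, and $D_i:=0$ otherwise. In the first case $\nu_i<m^2$, so $D_i\ge b$. We claim that
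$$D_{i+1}\le D_i-b\,\mathbf 1\{n_i<m\}+\Omega_i. \tag{10}$$
If $n_{i+1}\ge m$, the left side is zero and the right side is nonnegative.

Suppose instead that $n_{i+1}<m$. Then $n_i\le m$ by (8), so (9) applies. The cap $N^2$ in (6) is inactive, so $D_{i+1}=R(m^2-\nu_i)+o_i$. The term $R(m^2-\nu_i)$ equals $D_i-b$ if $n_i<m$, and it is nonpositive if $n_i=m$. This proves (10).

Given $T$, choose $I$ with $t_I\le T<t_{I+1}$, and let $S$ be the number of $i<I$ with $n_i<m$. Summing (10) gives
$$bS\le Rm^2+b+\sum_{k<T}\omega_m(|w(k)|). \tag{11}$$

**Total overrun.** From (6), $o_i\le b+R(\nu_i-\nu_{i+1})$. Since $\nu_I\ge1=\nu_0$, we obtain $\sum_{i<I}o_i\le bI$. This includes the long cycles, for which no continuity estimate has been used. Therefore
$$\sum_{k<t_I}\big(\ell(x(k),u(k))-\ell^*\big)\le\sum_{i<I}\big(E(n_i)+b\big). \tag{12}$$

**Average cost.** Define
$$\varepsilon(m):=\sup_{n\ge m}\frac{E(n)+b}{n},\qquad \beta_m:=1+\frac1b\max_{n\le m}E(n).$$
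By Lemma 2, $\varepsilon(m)\to0$. In (12), a cycle with $n_i\ge m$ contributes at most $\varepsilon(m)n_i$, and any other cycle at most $\beta_mb$. The unfinished cycle adds at most $Rn_I$. With (8) and (11),
$$\sum_{k<T}\big(\ell(x(k),u(k))-\ell^*\big)\le\varepsilon(m)T+\beta_m\Big(Rm^2+b+\sum_{k<T}\omega_m(|w(k)|)\Big)+R\sqrt{1+(1+b/R)T}.$$
Divide by $T$, apply Jensen's inequality, and let $T\to\infty$. This gives
$$\mathcal J\le\ell^*+\varepsilon(m)+\beta_m\,\omega_m(\bar w)\qquad\text{for every finite }m\le N. \tag{13}$$

Now define
$$\gamma(s):=s+\inf_{m\ge1}\{\varepsilon(m)+\beta_m\omega_m(s)\}. \tag{14}$$
The infimum is concave and nondecreasing in $s$, and it tends to zero as $s\to0$. Thus $\gamma\in\mathcal K$.

It remains to see that $\mathcal J\le\ell^*+\varepsilon(N)+\varepsilon(m)+\beta_m\omega_m(\bar w)$ for every $m$. For $m\le N$, this follows from (13). For $m>N$, use (13) with $N$ in place of $m$, together with $\beta_N\omega_N\le\beta_m\omega_m$. Taking the infimum over $m$ gives (7). ∎

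## 4 Bounding the disturbance gain

Let $C:=\sup_jE(j)$. This is finite if, for example, a periodic orbit in $\{h<0\}$ with average cost $\ell^*$ can be reached through $\{h<0\}$ from all of $\mathcal X$ in a bounded number of steps.

**Corollary 1 (Logarithmic gain).** Let Assumptions 1 and 2 hold, let $f$, $\ell$, and $h$ be locally Lipschitz, and let $C<\infty$. Let $L>1$ be a Lipschitz constant of $f_0(\cdot,u)$ on $\mathcal X$ for all $u\in\mathbb U$. Then $\varepsilon(N)\le(C+b)/N$ and
$$\limsup_{s\to0}\ \gamma(s)\ln(1/s)\le(C+b)\ln L .$$

*Proof.* Let $K_j$ be the Lipschitz constant of $V_j$. For $|x-x'|\le r_h$, exchange the minimizers in (5) as in Lemma 2. For $|x-x'|>r_h$, use $|V_j(x)-V_j(x')|\le jR$. Together these give $K_j\le LK_{j-1}+cj$, so $K_j\le cL^j$ and $\omega_m(s)\le cL^ms$.

Since $\varepsilon(m)\le(C+b)/m$ and $\beta_m\le1+C/b$,
$$\gamma(s)\le s+\frac{C+b}{m}+cL^ms\qquad\forall m\ge1. \tag{15}$$
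For small $s$, choose $m=\lfloor(\ln(1/s)-2\ln\ln(1/s))/\ln L\rfloor$. Then $L^ms\le1/\ln^2(1/s)$, and the claim follows. ∎

The constant $L$ measures error growth anywhere in $\mathcal X$ with no correction by the input. We now show that, on a compact state space, only the growth that cannot be corrected along the optimal regime matters.

For compact $\mathbb X$, let $\mathcal T$ be the set of infinite nominal trajectories $\xi=(x(k),u(k))_{k\ge0}$. It is compact in the product topology, and the shift $\sigma$ acts on it continuously. Call a $\sigma$-invariant probability measure *optimal* if the mean of $\ell(x(0),u(0))$ under it is at most $\ell^*$. The *optimal regime* $\mathcal M$ is the closure of the union of the supports of all optimal measures. It is the analogue of the set introduced by Mather (1991), and it need not be periodic.

**Assumption 4 (Regular compact problem).**

1. The set $\mathbb X$ is compact, $h\equiv-1$, $\mathbb U$ is convex, and $f$ and $\ell$ are Lipschitz.
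2. The span $H:=\sup_j(\max V_j-\min V_j)$ is finite.
3. Near the pairs $(x,u)$ visited by $\mathcal M$, $f_0$ is the restriction of a $C^1$ function.

The span is finite if, for example, any state can be steered to any other in a bounded number of steps. Every $j$ consecutive steps of a nominal trajectory cost at least $\min V_j$, and repeated optimal plans cost at most $\max V_j$ each. Hence $\min V_j\le j\ell^*\le\max V_j$, so
$$|V_j(x)-j\ell^*|\le H\qquad\text{and}\qquad C\le H. \tag{16}$$
In particular, weak limits of the empirical measures of ever longer optimal plans are optimal measures, so $\mathcal M\ne\emptyset$.

Along $\xi\in\mathcal M$, let $A_k$ and $B_k$ be the Jacobians of $f_0$ with respect to $x$ and $u$. Consider the linearization with admissible input directions,
$$e(k+1)=A_ke(k)+B_kv(k),\qquad v(k)\in\{\lambda(u-u(k))\mid\lambda\ge0,\ u\in\mathbb U\}.$$

**Definition 2 (Stabilization exponent).**
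$$\rho_p:=\sup_{\xi\in\mathcal M}\ \sup_{|e(0)|=1}\ \inf_{v}|e(p)|,\qquad \chi:=\inf_{p\ge1}\frac{\ln\rho_p}{p}\in[-\infty,\infty).$$

**Remark 2 (Meaning of $\chi<0$).** If $\mathcal M$ is a single steady state with an interior input, then $\chi<0$ says exactly that $(A,B)$ is stabilizable. We also have $\chi<0$ for a periodic orbit with interior inputs and a stabilizable linearization. Taking $v=0$ covers any regime whose linearization is uniformly exponentially stable, even with saturated inputs.

**Theorem 2 (Gain from the optimal regime).** Let Assumptions 1 and 4 hold.

1. If $\chi\ge0$, then $\limsup_{s\to0}\gamma(s)\ln(1/s)\le(C+b)\chi$.
2. If $\chi<0$, then $\gamma(s)\le cs$.
3. Suppose that $\chi<0$, Assumption 3 holds with a Lipschitz $V_f$, and $\mathcal X_M=\mathbb X$ for some $M\ge1$. Then standard economic MPC satisfies $\mathcal J\le\ell_s+c\,\bar w$ for all $N\ge M$, all initial states, and all disturbance sequences, with $c$ independent of $N$.

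The proof rests on a tracking lemma. Its second step replaces the turnpike property by a compactness argument familiar from semi-uniform ergodic theorems (Sturman and Stark, 2000).

**Lemma 3 (Cheap trajectories can be tracked).** Let Assumptions 1 and 4 hold, and fix real numbers $a>\chi$ and $H'\ge0$. There exist $c,r>0$ with the following property. Suppose that a nominal trajectory of length $n$ satisfies
$$\sum_{k=i}^{j-1}\big(\ell(x(k),u(k))-\ell^*\big)\le H'\qquad\forall\ 0\le i<j\le n. \tag{17}$$
Let $x'\in\mathbb X$ satisfy $d:=|x'-x(0)|\le r\min\{1,e^{-an}\}$. Then some nominal trajectory from $x'$ satisfies $|x'(k)-x(k)|\le ce^{ak}d$ for $k\le n$ and $|u'(k)-u(k)|\le ce^{ak}d$ for $k<n$.

*Proof.* Choose $a'\in(\chi,a)$ and $p$ with $\rho_p<e^{a'p}$.

**Correction near $\mathcal M$.** Fix $\xi\in\mathcal M$ and a unit vector $e(0)$, and choose an admissible $v$ with $|e(p)|<e^{a'p}$. By convexity, $v(k)=\lambda(\bar u(k)-u(k))$ for $k<p$, with $\bar u(k)\in\mathbb U$ and a common $\lambda>0$.

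Given $\tilde\xi\in\mathcal T$, a unit vector $\tilde e$, and $0<t\le1/\lambda$ with $\tilde x(0)+t\tilde e\in\mathbb X$, start at that point and apply the inputs
$$\tilde u(k)+t\lambda(\bar u(k)-\tilde u(k))\in\mathbb U .$$
Because $f_0$ is $C^1$ near $\xi$, the deviation from $\tilde x(p)$, divided by $t$, tends to $e(p)$ as $(\tilde\xi,\tilde e,t)\to(\xi,e(0),0)$. Its norm is therefore below $e^{a'p}$ for $(\tilde\xi,\tilde e)$ in a neighborhood of $(\xi,e(0))$ and $t$ below a positive threshold.

Finitely many such neighborhoods cover the product of $\mathcal M$ with the unit sphere. We obtain an open set $\mathcal N\supseteq\mathcal M$ in $\mathcal T$ and $r_0>0$ with the following property. Along any trajectory in $\mathcal N$, an initial error $t\le r_0$ can be brought to at most $e^{a'p}t$ in $p$ steps, with input changes of at most $ct$.

**Most shifts lie in $\mathcal N$.** For each $\eta>0$, we claim that there is $q$ such that any $\xi\in\mathcal T$ with $\sum_{k<qp}(\ell(x(k),u(k))-\ell^*)\le H'$ has $\sigma^k\xi\notin\mathcal N$ for at most $\eta q$ indices $k<qp$.

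Otherwise, take a counterexample $\xi_q$ for each $q$, and form the empirical measure of its first $qp$ shifts. A subsequence of these measures converges weakly, and the limit is invariant and optimal. By the portmanteau theorem, the limit gives mass at least $\eta/p$ to the closed set $\mathcal T\setminus\mathcal N$. This contradicts the definition of $\mathcal M$.

**Concatenation.** Let $\Lambda\ge\max\{1,e^{a'}\}$ be a Lipschitz constant of $f_0$ in $x$. Choose $\eta>0$ with $a'+\eta(\ln\Lambda-a')\le a$, take the corresponding $q$, and set $r:=r_0\Lambda^{-qp}$.

Extend the given trajectory arbitrarily to some $\xi\in\mathcal T$. Divide $[0,n]$ into blocks, each made of $q$ windows of length $p$, and a remainder shorter than $qp$. On a window starting at time $k$, apply the correction if $\sigma^k\xi\in\mathcal N$. On the other windows and on the remainder, copy the given inputs.

By (17), each block has at most $\eta q$ uncorrected windows. It therefore multiplies the error by at most
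$$\exp\big(qp\,[a'+\eta(\ln\Lambda-a')]\big)\le e^{aqp}.$$
By induction, the error at a block boundary $k$ is at most $e^{ak}d\le r$. The error at the start of each window of the next block is then at most $\Lambda^{qp}r=r_0$, so every correction is applicable. Inside a block or the remainder, the state and input errors are at most a fixed multiple of the error at its start. ∎

*Proof of Theorem 2.* By (16) and the principle of optimality, the minimizers of (4) satisfy (17) with $H'=2H$. Fix $a>\chi$ with $a\ne0$. If $|x-x'|\le r\min\{1,e^{-an}\}$, then Lemma 3 gives
$$V_n(x')-V_n(x)\le c\max\{1,e^{an}\}\,|x-x'|.$$
For larger distances, the same inequality follows from $V_n(x')-V_n(x)\le H$. Hence $\omega_m(s)\le c\max\{1,e^{am}\}s$.

If $\chi\ge0$, then (15) holds with $e^a$ in place of $L$. The proof of Corollary 1 gives the bound $(C+b)a$, and letting $a\downarrow\chi$ proves the first claim. If $\chi<0$, take $a<0$ and let $m\to\infty$ in (14) to obtain the second.

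For the third claim, note that for $j\ge M$,
$$V_j+\min V_f\le V_j^0\le V_{j-M}+M\ell_{\max}+\max V_f .$$
The functions $V_j^0$ with $j<M$ are bounded on $\mathcal X_j$. By (16), there is thus $H_1$ with $|V_j^0-j\ell^*|\le H_1$ on $\mathcal X_j$ for all $j\ge0$.

Let $u$ be the input of standard economic MPC at $x$. Set $\hat x^+=f_0(x,u)$, $x^+=f(x,u,w)$, and $d=|x^+-\hat x^+|$. Shift the optimal plan and append $\kappa_f$. The resulting candidate from $\hat x^+$ has three properties:

- it satisfies (17) with $H'=2H_1+R$;
- it ends in $\{V_s\le\tau_1\}$, by (3);
- it costs at most $V_N^0(x)-\ell(x,u)+\ell_s$.

Apply Lemma 3 to this candidate with $\chi<a<0$. Since $V_s$ is uniformly continuous and $\tau_1<\tau$, there is $r'>0$, independent of $N$, such that the tracking trajectory from $x^+$ exists and ends in $\mathbb X_f$ whenever $d\le r'$. Its cost exceeds that of the candidate by at most $cd$. If $d>r'$, we use $V_N^0(x^+)\le V_N^0(\hat x^+)+2H_1d/r'$ instead. In both cases,
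$$V_N^0(x^+)\le V_N^0(x)-\ell(x,u)+\ell_s+c|w|.$$
Since $V_N^0$ is bounded, averaging along the closed loop proves the claim. ∎

## 5 Examples

All three examples have a compact state space, and we take $h\equiv-1$.

### 5.1 CSTR

The reactor studied by McAllister (2024) has dynamics and stage cost
$$\dot c_A=\tfrac{q}{10}(1+w-c_A)-0.4c_A,\qquad \dot c_B=-\tfrac q{10}c_B+0.4c_A,\qquad \ell=-2qc_B+q/2 .$$
The input $q\in[0,10]$ and the disturbance $|w|\le0.2$ are held constant over samples of length $1/4$. We use the invariant set $\mathbb X=\{c_A,c_B\ge0,\ c_A+c_B\le1.2\}$, so we may take $\delta=0.2$.

Under a common input, the difference $e$ of two nominal trajectories obeys a positive linear system with column sums $-q/10$. Hence $|e(k+1)|_1\le\exp(-q(k)/40)\,|e(k)|_1$. With $\mu:=1-\exp(-1/4)$, concavity gives $1-\exp(-q/40)\ge\mu q/10$. The stage costs therefore differ by at most
$$2q(k)|e(k)|_1\le\frac{20}{\mu}\big(|e(k)|_1-|e(k+1)|_1\big).$$
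Thus every $V_j$ is $(20/\mu)$-Lipschitz in the 1-norm, and $C\le H<\infty$ as in (16).

A disturbance moves the successor state by at most $\mu|w|$ in that norm, so $\omega_m(s)\le20s$. By (13), Algorithm 1 achieves
$$\mathcal J\le\ell^*+\frac{C+b}{N}+20\Big(1+\frac Cb\Big)\bar w .$$
We did not need to identify the optimal regime of the reactor.

### 5.2 Contamination: the logarithm is sharp

Let $\mathbb X=\mathbb U=\mathbb W=[0,1]$, $L>1$, $K>0$, and
$$z^+=\min\{1,\ Luz+w\},\qquad \ell(z,u)=Kz-u. \tag{18}$$
Production $u$ earns revenue but multiplies a contaminant $z$, and one idle step removes the contaminant.

We have $-j\le V_j\le-j+1+K$, so $\ell^*=-1$ and $C\le H\le1+K$. The optimal regime is $(z,u)=(0,1)$, where $A=L$ and $B=0$. Thus Assumption 4 holds with $\chi=\ln L$. Assumption 3 holds at the stabilizable steady state $(0,1/(2L))$, with $\kappa_f\equiv1/(2L)$, $V_s=z$, $\tau=1$, and $V_f=2Kz$. Here $\ell_s=-1/(2L)$ and $\mathbb X_f=\mathbb X$.

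**Theorem 3 (Lower bound and failure of long horizons).** Consider (18) with $w\equiv s\in(0,1)$, and let $n(s):=\lceil\log_L(1/s)\rceil+\lceil1/K\rceil$.

1. Every input sequence gives $\mathcal J\ge\ell^*+1/n(s)$.
2. Standard economic MPC with the above terminal conditions and any horizon $N>n(s)$ gives $\mathcal J=Ks>\ell_s+1/(2L)$.

By the first claim, any controllers that satisfy (2) for this plant have $\liminf_{s\to0}\gamma(s)\ln(1/s)\ge\chi$, even if they know the disturbance in advance. The upper bound in Corollary 1 and Theorem 2 is at most $(1+K+b)\chi$. Since $K$ and $b$ can be arbitrarily small, its leading constant cannot be reduced by any fixed factor.

By the second claim, $\gamma_N$ in (1) cannot be chosen independently of $N$. For every disturbance size, a long enough horizon stops production permanently.

*Proof.* Consider $n\ge n(s)$ steps of (18) with $z(0)\ge s$ and any disturbances in $\mathbb W$. Let $k_s:=\lceil\log_L(1/s)\rceil\ge1$ and $\theta:=1-\sum_{k<n}(1-u(k))$. By induction,
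$$z(k)\ge\min\{1,L^ks\}\prod_{i<k}u(i).$$
The product is at least $\theta$, so $z(k)\ge[\theta]_+$ for $k_s\le k<n$. Therefore
$$G:=\sum_{k=0}^{n-1}(1-u(k))+K\sum_{k=1}^{n-1}z(k)\ \ge\ 1-\theta+K(n-k_s)[\theta]_+\ \ge\ 1. \tag{19}$$

Under $w\equiv s$, we have $z(k)\ge s$ for all $k\ge1$. By (19), every block of $n(s)$ steps after time 0 costs at least $n(s)\ell^*+1$. This proves the first claim.

For the second, apply (19) to a nominal plan of length $N>n(s)$ from $z(0)\ge s$. Its objective is $Kz(0)-N+G+V_f(z(N))$, with $V_f\ge0$. The plan $(0,1,\dots,1)$ has $G=1$ and $V_f(z(N))=0$.

Every plan with $u(0)>0$ has $G>1$. For $\theta\ne0$, this follows from (19), since $K(N-k_s)>1$. For $\theta=0$, it follows from $z(1)>0$. The controller thus applies $u=0$ from time 1 on, and $z=s$ from time 2 on. ∎

### 5.3 Cycling: memory is necessary

One might hope to obtain (2) from a better terminal cost, a discount, or a min-max objective, while keeping a static feedback. The next example rules this out.

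Let $x=(y,z)\in\mathbb X=[-1,1]\times[0,1]$, $\mathbb U=[-1,1]$, and $\mathbb W=[-2,2]\times[-1,1]$. Write $v:=(u-y)^2/4\in[0,1]$ and $g(v):=(1+3v)/2$. With $\Pi$ the projection onto $\mathbb X$, let
$$x^+=\Pi\big(u+w_1,\ g(v)z+w_2\big),\qquad \ell=2z-v. \tag{20}$$
Switching the input is profitable, but it excites a mode $z$ that decays at rest.

Every nominal steady state has $v=z=0$ and cost zero, so the origin is an optimal steady state. Assumption 3 holds there with $\kappa_f\equiv0$, $V_s=|y|+z$, $\tau=2$, and $V_f=16z$, because $g(v)\le7/8$ when $u=0$.

**Theorem 4 (Nearly optimal static feedback is fragile).** For (20), $\ell^*=-1/2$. Let $0<\eta<1/16$, and let $\kappa:\mathbb X\to\mathbb U$ be any function whose nominal closed loop from $(0,1)$ has $\mathcal J\le\ell^*+\eta$. Then a constant disturbance with $|w|\le18\sqrt\eta$ turns some state on this trajectory into a closed-loop equilibrium with cost at least $-80\eta$. Consequently, no family of static feedbacks satisfies (2) on $\mathbb X$.

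The closer a static feedback comes to the optimum, the smaller the disturbance that removes almost all of its advantage over the steady state. Algorithm 1 satisfies (2) for the same plant by Theorem 1. It is classical that stationary policies can fail to be average optimal (Fisher and Ross, 1968). Theorem 4 concerns instead the robustness of those that are nearly optimal.

*Proof.* The function $\log_2g(v)-(2v-1)-\frac25v(1-v)$ vanishes at $v=0$ and $v=1$. Its second derivative on $[0,1]$ is at most $\frac45-\frac{9}{16\ln2}<0$, so the function is nonnegative there.

Along a nominal trajectory with $z>0$, we have $z^+=\min\{1,g(v)z\}>0$. Since $g\le2$, we also have $[\log_2(g(v)z)]_+\le2z$. Hence
$$2v-1+\tfrac25v(1-v)\le\log_2g(v)\le\log_2z^+-\log_2z+2z .$$
Starting from $z(0)=1$, the logarithms sum to $\log_2z(T)\le0$. With $\psi:=z+v(1-v)/5\ge0$, we obtain
$$\sum_{k<T}v(k)\le\frac T2+\sum_{k<T}\psi(k),\qquad \sum_{k<T}\ell(x(k),u(k))\ge-\frac T2+\sum_{k<T}\psi(k). \tag{21}$$
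In particular, $\ell^*\ge-1/2$.

Conversely, from any state, apply $u=1$ once. Then repeat $q+1$ steps of $u=y$ followed by $q$ steps of $u=-y$. Each period at least halves $z$, so the average cost is $-q/(2q+1)$. Letting $q\to\infty$ gives $\ell^*=-1/2$.

Now consider the nominal closed loop of $\kappa$ from $(0,1)$. By (21), the upper average of $\psi$ is at most $\eta$, and that of $v$ is at most $1/2+\eta$. The times with $\psi>4\eta$ thus have upper density at most $1/4$. The times with $v>3/4$ have upper density at most $2/3+4\eta/3<3/4$. Some time belongs to neither set, and at that time
$$z\le4\eta,\qquad v\le80\eta .$$
At this state, with $u=\kappa(y,z)$, set $w:=(y-u,\ (1-g(v))z)\in\mathbb W$. Then $x^+=x$, the stage cost is at least $-80\eta$, and $|w|^2\le4v+z^2\le321\eta$.

Finally, suppose that static feedbacks indexed by $N$ satisfy (2). For large $N$, the preceding argument applies with $\eta_N:=\varepsilon(N)+1/N$, and $18\sqrt{\eta_N}\le\delta$. Hence
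$$-80\eta_N\le-\tfrac12+\varepsilon(N)+\gamma\big(18\sqrt{\eta_N}\big).$$
Letting $N\to\infty$ gives $0\le-1/2$, a contradiction. ∎

## 6 Future extensions

Algorithm 1 uses global minimizers, and a version for warm-started local solvers would matter for large problems. The benchmark $\ell^*$ refers to the least favorable initial state, so it remains to determine which better state-dependent values can be attained robustly. Finally, our lower bounds are worst-case statements. We have not shown that $\chi<0$ is necessary for a linear gain, and for a particular plant a controller that backs off from active input constraints may do better than Algorithm 1.

## References

Allan, D.A., Bates, C.N., Risbeck, M.J., and Rawlings, J.B. (2017). On the inherent robustness of optimal and suboptimal nonlinear MPC. *Systems & Control Letters*, 106.

Bayer, F.A., Lorenzen, M., Müller, M.A., and Allgöwer, F. (2016). Robust economic model predictive control using stochastic information. *Automatica*, 74.

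Dong, Z. and Angeli, D. (2018). Analysis of economic model predictive control with terminal penalty functions on generalized optimal regimes of operation. *International Journal of Robust and Nonlinear Control*, 28(16).

Fisher, L. and Ross, S.M. (1968). An example in denumerable decision processes. *Annals of Mathematical Statistics*, 39(2).

Grimm, G., Messina, M.J., Tuna, S.E., and Teel, A.R. (2004). Examples when nonlinear model predictive control is nonrobust. *Automatica*, 40.

Grüne, L. and Palma, V. (2015). Robustness of performance and stability for multistep and updated multistep MPC schemes. *Discrete and Continuous Dynamical Systems*, 35.

Jiang, N., Kulesza, A., Singh, S., and Lewis, R. (2015). The dependence of effective planning horizon on model accuracy. *Proc. AAMAS*.

Kögel, M. and Findeisen, R. (2013). Stability of NMPC with cyclic horizons. *Proc. 9th IFAC Symposium on Nonlinear Control Systems*.

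Krener, A.J. (2016). Adaptive horizon model predictive control. arXiv:1602.08619.

Mair, J., Schwenkel, L., Müller, M.A., and Allgöwer, F. (2026). On stability and non-averaged performance of economic MPC with terminal conditions for optimal periodic operation. arXiv:2604.12840.

Mather, J.N. (1991). Action minimizing invariant measures for positive definite Lagrangian systems. *Mathematische Zeitschrift*, 207.

McAllister, R.D. (2024). Inherently robust economic model predictive control without dissipativity. arXiv:2408.15743.

Moldenhauer, R.H., Worthmann, K., Postoyan, R., Nešić, D., and Granzotto, M. (2026). Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality. arXiv:2604.08521.

Msaad, S. and McAllister, R.D. (2026). Economic model predictive control with policy-guided terminal ingredients. arXiv:2609.02628.

Müller, M.A. and Grüne, L. (2016). Economic model predictive control without terminal constraints for optimal periodic behavior. *Automatica*, 70.

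Neely, M.J. (2010). *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool.

Pannek, J. (2011). Horizon adaptation for nonlinear model predictive controllers with guaranteed degree of suboptimality. arXiv:1105.3037.

Schwenkel, L., Hadorn, A., Müller, M.A., and Allgöwer, F. (2024). Linearly discounted economic MPC without terminal conditions for periodic optimal operation. *Automatica*, 159. arXiv:2205.03118.

Schwenkel, L., Köhler, J., Müller, M.A., and Allgöwer, F. (2020). Robust economic model predictive control without terminal conditions. *Proc. IFAC World Congress*. arXiv:1911.12235.

Sturman, R. and Stark, J. (2000). Semi-uniform ergodic theorems and applications to forced systems. *Nonlinearity*, 13.

Wildhagen, S., Müller, M.A., and Allgöwer, F. (2019). Economic MPC using a cyclic horizon with application to networked control systems. arXiv:1902.08132.

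Yu, S., Reble, M., Chen, H., and Allgöwer, F. (2014). Inherent robustness properties of quasi-infinite horizon nonlinear model predictive control. *Automatica*, 50(9).
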